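# Splitting the reference design: short proofs of the prescriptive ceiling and the fold-reuse limit

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An organisation deciding whether to fund policy learning needs to know how much any policy could gain. Dang, Phung, Nguyen and Nguyen bound this gain by a sharp multiple of the square root of the action–outcome coupling, for single-step and discounted objectives. We give a simpler proof. The reference design is a mixture of any candidate policy and a remainder policy, and the bound then says only that two variances are non-negative. The argument needs no state-by-state extremal inequality and no importance weights, and it gives the slack in the bound exactly. We also reprove their second theorem, on false licences under fold reuse. The doubly robust score factorises, so that the Wald statistic of every learner is a projection of one asymptotically standard normal vector. A single lemma then covers saturated, pooled and split learners.

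## 1. Introduction

A firm that holds a log of past decisions can stop a policy-learning project early if no policy could repay its cost. Dang et al. [1] build an audit on this observation. Its basis is their Theorem 1, the *prescriptive ceiling*: no policy beats a reference design $\rho$ by more than $c_\rho\sqrt{\mathcal D}$, where $\mathcal D$ is the average variance of the expected outcome across actions. Their Theorem 2 gives the rate at which an analyst who fits and evaluates on the same rows certifies a gain that does not exist. We take the ceiling to be the main theorem, but prove both.

The proof of the ceiling in [1] works one state at a time. It separates the best action, applies Cauchy–Schwarz to the others, and solves for the best advantage. It then replaces that action's mass by the smallest mass and averages over states with Jensen's inequality. We average first. Only two numbers then matter, the mean advantages of the candidate and of the remainder, and either determines the other.

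This note makes three contributions: (i) a proof of the ceiling whose core is a single inequality, together with an exact expression for the slack (Theorem 1, Corollary 1); (ii) a proof of the reuse theorem from one lemma valid for all learners (Lemma 1, Theorem 2); and (iii) a shorter formula for the limiting variance in that theorem. No result of [1] is used. Two regularity conditions that [1] leaves unstated are made explicit, and Appendix B shows that the statements fail without them.

## 2. Related work

*Variance bounds on a mean.* The state-wise step of [1] is a weighted Laguerre–Samuelson inequality [2]; Jensen [3] surveys its proofs. The two-group variance calculation that we use is also classical. It gives $|\mathbb E[X\mid B]-\mathbb EX|\le \operatorname{sd}(X)\sqrt{(1-\Pr B)/\Pr B}$, as in Mallows and Richter [4]. Splitting a kernel into a minorant and a remainder is the device of Doeblin and Nummelin [5]. Our step is to combine the two on the joint law of state and action. The calculation is carried out in full below.

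*Bounds on policy value.* The shortest other route to the ceiling that we know is the Hammersley–Chapman–Robbins argument [6, 7]. It writes the gain as a covariance with the ratio $\pi/\rho$, applies Cauchy–Schwarz, and then bounds a $\chi^2$ divergence by $c_\rho^2$. Section 5 compares the three routes. For two actions, Sánchez-Becerra [8] bounds the gain from targeting sharply by half the standard deviation of the conditional treatment effect. Schweisthal et al. [9] give a lower bound on the attainable gain, for bounded outcomes, in terms of the same kind of variance as $\mathcal D$. Our telescoping identity is the performance difference lemma of Kakade and Langford [10], with its usual proof.

*Inference after selection.* Optimism under reuse is the optimizer's curse [11]. Whitehouse et al. [12] review the non-Gaussian limits that arise when policies are tied. Viewing a selected $t$-statistic as a projection on a data-dependent unit vector goes back to Scheffé [13] and is central to Berk et al. [14]. We show that the doubly robust statistic of [1] has this form.

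## 3. The coupling object

### 3.1. Setting and notation

States have law $\mu$. The reference design $\rho$ gives positive mass to each of the $K\ge2$ actions that a policy may use. Put
$$\varepsilon=\rho_{\min}\in(0,\tfrac12],\qquad c_\rho=\sqrt{(1-\varepsilon)/\varepsilon}.$$
For a state law $\nu$ and a policy $\pi$, let $\mathbb E_{\nu,\pi}$ denote expectation over $s\sim\nu$ and $a\sim\pi(\cdot\mid s)$.

*The single-step case.* Let $Q(s,a)=\mathbb E[Y(a)\mid s]$, $\bar Q_\rho(s)=\mathbb E_{a\sim\rho}Q(s,a)$ and $V(\pi)=\mathbb E_{\mu,\pi}Q$. The advantage is $A=Q-\bar Q_\rho$.

*The sequential case.* In a Markov decision process with mean reward $R$ and discount $\gamma\in[0,1)$, let $Q^\rho$ and $V^\rho$ be the value functions of $\rho$, and let $A=Q^\rho-V^\rho$. A stationary policy $\pi$ started from $\mu$ has value $V^\pi(\mu)$ and occupancy $d^\pi_\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi(s_t\in\cdot\,)$.

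In both cases $\pi^\star$ is an optimal policy, and $A(s,\cdot)$ has $\rho$-mean zero at every state.

### 3.2. Assumptions

As in [1] (A3 and A4), potential outcomes are well defined and have finite conditional second moments. Policy values are taken to be finite. In the sequential case we require
$$\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi^\star}\big[|R(s_t,a_t)|+|V^\rho(s_t)|\big]<\infty. \tag{1}$$
This is automatic with finitely many states or bounded rewards, so it covers the setting of the lemma that [1] quotes from [10]. A bound containing an infinite factor is read as vacuous.

### 3.3. Action–outcome coupling

**Definition 1** (Coupling [1])**.** *For a state law $\nu$, let*
$$\mathcal D(\nu)=\mathbb E_{s\sim\nu}\operatorname{Var}_{a\sim\rho}A(s,a)=\mathbb E_{\nu,\rho}A^2 .$$
*The single-step coupling is $\mathcal D=\mathcal D(\mu)$, and the sequential coupling is $\mathcal D_{\rm seq}=\mathcal D(d^\rho_\mu)$.*

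## 4. Theory

### 4.1. The prescriptive ceiling

**Theorem 1** (Prescriptive ceiling; [1, Theorem 1])**.** *Under the assumptions of §3.2:*

(a) $V(\pi^\star)-V(\rho)=\mathbb E_s[\max_aQ(s,a)-\bar Q_\rho(s)]\le c_\rho\sqrt{\mathcal D}$. *The constant is sharp for every $\rho$, and equals $\sqrt{K-1}$ when $\rho$ is uniform.*

(b) *For every baseline policy $\pi_b$,* $V(\pi^\star)-V(\pi_b)\le2c_\rho\sqrt{\mathcal D}$.

(c) *With $C=\sup_s d^{\pi^\star}_\mu(s)/d^\rho_\mu(s)$,*
$$V^{\pi^\star}(\mu)-V^\rho(\mu)\le\frac{c_\rho}{1-\gamma}\sqrt{\mathcal D(d^{\pi^\star}_\mu)}\le\frac{c_\rho\sqrt C}{1-\gamma}\sqrt{\mathcal D_{\rm seq}} .$$
*For $\gamma=0$ both bounds are (a).*

*Proof.* Fix a policy $\pi$ and a state law $\nu$ with $\mathcal D(\nu)<\infty$. Since $\rho\ge\varepsilon\ge\varepsilon\pi$, the remainder $\pi'=(\rho-\varepsilon\pi)/(1-\varepsilon)$ is a policy, and
$$\rho=\varepsilon\pi+(1-\varepsilon)\pi' .$$
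Let $\delta=\mathbb E_{\nu,\pi}A$ and $\delta'=\mathbb E_{\nu,\pi'}A$. Because $A$ has mean zero under $\rho$, we have $\delta'=-\varepsilon\delta/(1-\varepsilon)$. A second moment is at least the squared mean, so
$$\mathcal D(\nu)=\varepsilon\,\mathbb E_{\nu,\pi}A^2+(1-\varepsilon)\,\mathbb E_{\nu,\pi'}A^2\ \ge\ \varepsilon\delta^2+(1-\varepsilon)\delta'^2=\delta^2/c_\rho^2 . \tag{2}$$

*Parts (a) and (b).* Take $\nu=\mu$, so that $\delta=V(\pi)-V(\rho)$. By (2), every policy value lies within $c_\rho\sqrt{\mathcal D}$ of $V(\rho)$, which gives both bounds. The equality in (a) holds because $\pi^\star$ maximises $Q(s,\cdot)$. For sharpness, take one state and let $Q$ be the indicator of an action of mass $\varepsilon$. The gain is $1-\varepsilon$ and $\mathcal D=\varepsilon(1-\varepsilon)$, so the bound is attained.

*Part (c).* Take $\pi=\pi^\star$ and $\nu=d^{\pi^\star}_\mu$. The Bellman equation for $Q^\rho$ gives a sum that telescopes, by (1):
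$$\frac{\delta}{1-\gamma}=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi^\star}\big[R(s_t,a_t)+\gamma V^\rho(s_{t+1})-V^\rho(s_t)\big]=V^{\pi^\star}(\mu)-V^\rho(\mu).$$
Now (2) is the first bound, and $d^{\pi^\star}_\mu\le Cd^\rho_\mu$ gives the second. If $\gamma=0$, both occupancies equal $\mu$, $C=1$ and $Q^\rho=Q$. □

*Corollary* 1 (The slack). In the notation of the proof,
$$\mathcal D(\nu)=\delta^2/c_\rho^2+\varepsilon\operatorname{Var}_{\nu,\pi}A+(1-\varepsilon)\operatorname{Var}_{\nu,\pi'}A .$$
In particular, $|\delta|=c_\rho\sqrt{\mathcal D(\nu)}$ if and only if $A$ is almost surely constant under each of $(\nu,\pi)$ and $(\nu,\pi')$.

*Proof.* The two variance terms are exactly what (2) discards. □

*Remark* 1 (A smaller constant in part (b)). Let $\pi^+$ and $\pi^-$ play a best and a worst action, chosen distinct at each state, and let $\delta_\pm$ be their mean advantages. Then $\rho\ge\varepsilon(\pi^++\pi^-)$, so
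$$\mathcal D\ge\varepsilon(\delta_+^2+\delta_-^2)\ge\tfrac{\varepsilon}{2}(\delta_+-\delta_-)^2 .$$
Hence (b) holds with $\sqrt{2/\varepsilon}\le2c_\rho$ in place of $2c_\rho$. For uniform $\rho$ this constant is $\sqrt{2K}$, and it is attained by $Q=(1,-1,0,\dots,0)$ with $\pi_b=\pi^-$. The one-state uniform case is the classical bound on the ratio of range to standard deviation [15].

### 4.2. Reusing a fold

There are $S$ states with $N$ rows each, and $n=SN$. Outcomes are $y_i=g(s_i)+e_i$. The pairs $(a_i,e_i)$ are i.i.d., with $a_i\sim\mathrm{Bernoulli}(p)$ for some $0<p<1$. The error $e_i$ is independent of $a_i$, with mean zero and variance $\sigma^2\in(0,\infty)$. No policy is therefore better than any other.

A learner returns a fit $\hat Q$ and a greedy deterministic policy $\hat\pi$. Put $q_s=\hat Q(s,\hat\pi(s))$ and $w_i=\mathbf 1[a_i=\hat\pi(s_i)]/\pi_b(a_i)$, where $\pi_b(1)=p$ and $\pi_b(0)=1-p$. The doubly robust score is
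$$\phi_i=q_{s_i}+w_i\big(y_i-\hat Q(s_i,a_i)\big)-y_i .$$
Let $\hat\Delta=n^{-1}\sum_i\phi_i$, $\widehat{\rm SE}=\operatorname{sd}(\phi)/\sqrt n$ and $t_n=\hat\Delta/\widehat{\rm SE}$. The *false-licence rate* is $\Pr(|t_n|>z)$ with $z=z_{1-\alpha/2}$. Overlap is measured by $H=1/(2p(1-p))\ge2$.

**Theorem 2** (Reuse error; [1, Theorem 2])**.** *Let $\hat Q$ be the cell means of the evaluation rows, and let $N\to\infty$ with $S$ and $p$ fixed. Then*
$$t_n\Rightarrow T_S=\frac{\sum_sc_s|Z_s|}{\|c\|},\qquad c_s=\begin{cases}\sqrt{(1-p)/p},&Z_s>0,\\ \sqrt{p/(1-p)},&Z_s\le0,\end{cases} \tag{3}$$
*where the $Z_s$ are independent standard normal. The false-licence rate tends to $\Pr(T_S>z)$. In addition:*

(i) One selection. *$T_1=|Z_1|$, so for $S=1$ the rate tends to $\alpha$. It also tends to $\alpha$ for any learner that selects one action for all states and whose fitted values $q_s$ converge in probability to constants. This includes pooled least squares with a single action effect.*

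(ii) Many selections. *As $S\to\infty$, $(T_S-\mu_S)/\varsigma\Rightarrow\mathcal N(0,1)$, where*
$$\mu_S=\sqrt{\frac{SH}{\pi(H-1)}},\qquad \varsigma^2=1-\frac2\pi+\frac1{4\pi}\Big(\frac{H-2}{H-1}\Big)^3 . \tag{4}$$
*Hence $\Pr(T_S>z)-\Phi((\mu_S-z)/\varsigma)\to0$ and $\Pr(T_S>z)\to1$.*

(iii) Overlap. *$\mathbb E[T_S\mid c]=\sqrt{2/\pi}\sum_sc_s/\|c\|$ and $\mathbb ET_S\le\sqrt{2S/\pi}$. For $S\ge2$, equality holds exactly when $p=\frac12$. As $H$ increases from $2$ to $\infty$, $\mu_S$ decreases from $\sqrt{2S/\pi}$ to $\sqrt{S/\pi}$.*

(iv) Split. *For any learner fitted on an independent fold, $\hat\Delta$ has mean zero given the fit, and the rate tends to $\alpha$.*

Appendix A gives the proof and checks that (4) agrees with the variance printed in [1]. The proof rests on one observation. The weight $w_i$ vanishes unless $a_i=\hat\pi(s_i)$, so for every learner
$$\phi_i=(w_i-1)(y_i-q_{s_i}). \tag{5}$$
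The score is therefore linear in a data vector that does not depend on the learner. The learner chooses only the coefficients.

## 5. Discussion

Table 1 lists what each route needs in order to reach $|\delta|\le c_\rho\sqrt{\mathcal D(\nu)}$. From there, all three obtain part (c) by the same telescoping sum.

**Table 1.** Three routes to the ceiling.

| Route | Auxiliary object | Estimates used |
|---|---|---|
| State by state [1] | best action and standard deviation at each state | Cauchy–Schwarz over the other actions; comparison with $\rho_{\min}$; Jensen; all repeated for $-Q$ |
| Change of measure [6, 7] | ratio $\pi/\rho$ and its $\chi^2$ divergence | Cauchy–Schwarz; a bound on the divergence |
| Splitting (§4.1) | remainder policy | variances are non-negative |

For the reuse theorem, [1] computes the estimator and its standard error state by state, with a case for each selected action. It then argues separately for pooled and split learners, and uses moments of $c_s$ up to order four for part (ii). Here the standard error is handled once for all learners, and $\varsigma^2$ is the sum of the variances of two uncorrelated terms.

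These claims have three limitations. (i) The original proof of the ceiling was already short, and our ingredients are classical. The saving there is a few steps, and the larger saving is in Theorem 2. (ii) Condition (1) and the convergence condition in Theorem 2(i) are not written in [1]. They hold in every case that its proofs treat, and neither can simply be dropped (Appendix B). (iii) Nothing here bears on the audit's empirical results or on its learnability conjecture.

## Appendix A. Proofs for Section 4.2

### A.1. One projection for all learners

Put $u_i=(a_i-p)/\sqrt{p(1-p)}$, and let
$$k(1)=\sqrt{(1-p)/p},\qquad k(0)=-\sqrt{p/(1-p)} .$$
Then $w_i-1=k(\hat\pi(s_i))\,u_i$. View $\mathbb R^{2S}$ as $S$ blocks of length two. Let $\xi_i$ equal $(u_ie_i/\sigma,\ u_i)$ in block $s_i$ and zero elsewhere. Let $\theta$ have blocks
$$\theta_s=k(\hat\pi(s))\,\big(\sigma,\ g(s)-q_s\big).$$
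Identity (5) now reads $\phi_i=\theta\cdot\xi_i$. Since $\theta\ne0$, we may set $v=\theta/\|\theta\|$.

**Lemma 1** (Projection)**.** *Let $W_N=N^{-1/2}\sum_i\xi_i$. Then $W_N\Rightarrow\mathcal N(0,I_{2S})$, and for every learner*
$$t_n=v\cdot W_N+o_p(1).$$

*Proof.* The pair $(u_ie_i/\sigma,u_i)$ has mean zero and identity covariance, and the blocks use disjoint rows. The central limit theorem gives the first claim. The law of large numbers gives
$$M_N=N^{-1}\sum_i(\xi_i-\bar\xi)(\xi_i-\bar\xi)^\top\to I_{2S}\quad\text{in probability}.$$
Taking the divisor in $\operatorname{sd}(\phi)$ to be $n$, which does not affect the limit,
$$t_n=\frac{\sum_i\phi_i}{\sqrt{\sum_i(\phi_i-\hat\Delta)^2}}=\frac{v\cdot W_N}{\sqrt{v^\top M_Nv}} .$$
However $v$ depends on the data, $|v^\top M_Nv-1|\le\|M_N-I\|=o_p(1)$ and $|v\cdot W_N|\le\|W_N\|=O_p(1)$. □

### A.2. Proof of Theorem 2

Write block $s$ of $W_N$ as $(X_s,U_s)$, and let bars with subscript $s$ denote averages over state $s$.

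*The limit* (3). The difference $\hat Q(s,1)-\hat Q(s,0)$ is a positive multiple of the within-state sample covariance of $a$ and $e$. It therefore has the sign of
$$\tilde X_s=X_s-\bar e_sU_s/\sigma=X_s+o_p(1).$$
Empty cells have vanishing probability, and so do ties, because $\tilde X_s\Rightarrow\mathcal N(0,1)$. Outside these events, $k(\hat\pi(s))=\kappa(\tilde X_s)$ with $\kappa(x)=k(\mathbf 1[x>0])$. Both cell means converge to $g(s)$, so $g(s)-q_s=o_p(1)$. Lemma 1 gives
$$t_n=F(\tilde X)+o_p(1),\qquad F(x)=\frac{\sum_s\kappa(x_s)x_s}{\big(\sum_s\kappa(x_s)^2\big)^{1/2}} .$$
On each open orthant, $F$ is a non-zero linear form. Thus $F$ is almost everywhere continuous, $t_n\Rightarrow F(Z)=T_S$, and $T_S$ has no atoms. Since $T_S\ge0$, the rate tends to $\Pr(T_S>z)$.

*Part (i).* The case $S=1$ is immediate from (3). If one action is selected for all states, the factor $k$ is common to all blocks and cancels from $v$, up to sign. If also the $q_s$ converge, then $v=\pm v_0+o_p(1)$ for a fixed unit vector $v_0$. Hence $|t_n|=|v_0\cdot W_N|+o_p(1)\Rightarrow|Z_1|$.

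For the least-squares fit $\hat g(s)+\hat\beta a$, the law of large numbers gives
$$\hat\beta=\frac{\sum_i(a_i-\bar a_{s_i})e_i}{\sum_i(a_i-\bar a_{s_i})^2}\to0,\qquad \hat g(s)=\bar y_s-\hat\beta\bar a_s\to g(s).$$
So this learner meets the condition.

*Part (ii).* Let $r=1-2p$, $m=\mathbb E|Z_1|=\sqrt{2/\pi}$, $b_s=\operatorname{sign}Z_s$ and $\bar b=S^{-1}\sum_sb_s$. The signs are independent of the moduli $|Z_s|$. Also $r^2=1-2/H$ and $c_s=(1+rb_s)/\sqrt{1-r^2}$. Centring each $|Z_s|$ gives
$$T_S=m\sqrt S\,f(\bar b)+\frac{\sum_s(1+rb_s)(|Z_s|-m)}{\sqrt{S(1+r^2+2r\bar b)}},\qquad f(x)=\frac{1+rx}{\sqrt{1+r^2+2rx}} . \tag{6}$$
Here $m\sqrt Sf(0)=m\sqrt{S/(1+r^2)}=\mu_S$ and $f'(0)=r^3(1+r^2)^{-3/2}$. Since $\bar b=O_p(S^{-1/2})$,
$$T_S-\mu_S=\frac1{\sqrt S}\sum_s\Big[mf'(0)\,b_s+\frac{1+rb_s}{\sqrt{1+r^2}}\,(|Z_s|-m)\Big]+o_p(1).$$
The brackets are i.i.d. and centred. Their two terms are uncorrelated, with variances $m^2f'(0)^2$ and $1-m^2$. Because $r^2/(1+r^2)=(H-2)/(2(H-1))$, these variances sum to the $\varsigma^2$ of (4), and the central limit theorem applies. Distribution functions converge uniformly to a continuous limit, which gives the normal approximation. The rate tends to one because $\mu_S\to\infty$.

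To compare with [1], put $h=1/(H-1)$. Its equation (27) reads
$$1-\frac{1+h}{\pi}-\frac{1-h^2}{\pi}+\frac{(1+h)^2(1-h)}{4\pi}=1-\frac2\pi+\frac{(1-h)^3}{4\pi},$$
which is (4).

*Part (iii).* The last term of $T_S$ in (6) has mean zero given the signs. Hence $\mathbb E[T_S\mid c]=m\sqrt Sf(\bar b)=m\sum_sc_s/\|c\|$. For $|x|\le1$,
$$f(x)^2=1-\frac{r^2(1-x^2)}{1+r^2+2rx}\le1,$$
with equality exactly when $r=0$ or $|x|=1$. For $S\ge2$, the event $|\bar b|<1$ has positive probability. This gives the bound on $\mathbb ET_S$ and its equality case. The claim about $\mu_S=m\sqrt{S/(1+r^2)}$ follows because $r^2$ increases from $0$ to $1$ with $H$.

*Part (iv).* Now $\theta$ is independent of the $\xi_i$, so $\mathbb E[\hat\Delta\mid\hat Q,\hat\pi]=\theta\cdot\mathbb E\bar\xi=0$. Consequently $\mathbb E[\hat\Delta\mid\hat\pi]=0$ whenever that expectation exists.

For any deterministic unit vectors $v_N$ we have $v_N\cdot W_N\Rightarrow\mathcal N(0,1)$, since every subsequence has a further subsequence along which $v_N$ converges. Thus, for each $x$,
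$$\sup_{\|v\|=1}|\Pr(v\cdot W_N\le x)-\Phi(x)|\to0 .$$
Conditioning on the training fold and applying Lemma 1 gives $t_n\Rightarrow\mathcal N(0,1)$. □

## Appendix B. Scope notes

*Remark* 2 (Condition (1) cannot be dropped). Take $0<\gamma<1$, states $0,1,2,\dots$, and initial state $0$. At state $t$, one action pays $0$ and moves to $t+1$. The other pays $-\gamma^{-t}$ and moves to an absorbing state with zero reward. The uniform design stops almost surely, so $Q^\rho(t,\cdot)\equiv-\gamma^{-t}$ and $A\equiv0$. Never stopping has value $0$, whereas $V^\rho(0)=-1$. The first bound of Theorem 1(c) would then read $1\le0$.

*Remark* 3 (Theorem 2(i) needs a condition on the fit). In [1] this part is worded for any learner that makes one global comparison, and is proved for pooled least squares. Consider the divergent fit $\hat Q(s,a)=a-NU_s$. It has a single action effect and selects action $1$ everywhere. Block $s$ of $v$ is $(0,-U_s/\|U\|)$ if the sign of $U_s$ in the fit is reversed, and $(0,U_s/\|U\|)$ as written, in each case up to $o_p(1)$. By Lemma 1, $t_n^2\Rightarrow\chi^2_S$, so the limiting rate exceeds $\alpha$ for $S\ge2$.
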